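\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}

\title{\LARGE \bf When Residual Certificates Need No Boundary Conditions:\\
Formal Error Bounds for Nonsmooth Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural solutions of Hamilton-Jacobi (HJ) reachability problems can be certified by formally bounding the residual of the HJ equation. However, the verifier examines only a bounded domain and imposes no boundary condition, and we show that a function can pass it with zero loss while excluding a reachable state. We ask where the certified error bound survives when, as is usual in reachability, neither the value function nor the Hamiltonian is differentiable. For every two-player game with Lipschitz data and every continuously differentiable network, we prove that the bound holds unchanged at a state under two conditions: the generalized characteristics of the true value function, perturbed by $\rho$, stay at distance $\rho$ inside the domain, and the certified tolerance is below an explicit multiple of $\rho^3$. This fails for viscosity solutions and for one-sided residual bounds. If instead the interior of the domain contains a sublevel set of the true value function, the bound holds on that set at every tolerance, up to a margin of twice the tolerance. For a single minimizing player, it suffices that all nearly optimal trajectories stay in the interior. In a nonsmooth two-player example, our condition gives the exact region of validity, up to its boundary.
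\end{abstract}

\section{Introduction}
Hamilton-Jacobi (HJ) reachability represents the states from which a system can be forced into a target as a sublevel set of a value function. This function is the viscosity solution of a partial differential equation (PDE)~\cite{ES,MBT}. Since grid methods scale poorly with dimension, DeepReach~\cite{DR} trains a neural network on the residual of the PDE. Solanki et al.~\cite{CARe} add a formal guarantee, called CARe. A Satisfiability Modulo Theories (SMT) solver bounds the terminal error by $\epsilon_1$ and the absolute residual by $\epsilon_2$, and the error at time $t$ is then asserted to be at most $\epsilon_1+\epsilon_2(T-t)$.

On the whole state space, this bound follows from the comparison principle. The solver, however, examines a bounded domain. There the classical theory needs boundary data, or needs the entire cone of dependence to fit inside~\cite{CL}. Recent guarantees make additional assumptions. They require a classical solution~\cite{Hof}, a residual inequality on the whole space~\cite{ConDR}, verified inequalities on the lateral boundary~\cite{GYK}, or a sublevel set of the learned function that avoids the boundary~\cite{Liu}.

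For viscosity solutions, boundary data can enter behind a shock and overwrite the solution, even at states whose optimal trajectories never approach the boundary. One may hope that a smooth network with a two-sided residual bound cannot carry such a shock. Indeed, exact $C^1$ solutions of smooth equations are made of characteristics~\cite{Plis}. But a network is not an exact solution, and reachability problems are not smooth. The Hamiltonian has kinks at switching surfaces, the equation for tubes adds another, and signed distance functions make the value function nondifferentiable.

In this work, we ask where the certificate of~\cite{CARe} is valid in that generality. Our main contributions are:
\begin{enumerate}
\item For every game with Lipschitz data, we show that a violation of the error bound by a $C^1$ function with small tolerance can be traced to the boundary along an approximate generalized characteristic. No convexity or differentiability is assumed of the game, and the constants do not depend on the dimension.
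\item We give two conditions that apply at every tolerance. One requires the domain to contain a sublevel set of the value function. The other, for one player, requires it to contain the nearly optimal trajectories.
\item We show by examples that the bound can fail with zero loss, and that the first result needs both the smoothness of the network and both sides of the residual bound.
\end{enumerate}
Several ingredients are known. Generalized characteristics come from~\cite{Daf,AC}, and Pogodaev~\cite{Pog} bounds the domain of dependence of conservation laws by a differential inclusion. We use a deformation argument in the tradition of Wa\.zewski~\cite{Waz}, doubling of variables~\cite{CL,IL}, and truncation at a level, which serves to avoid boundary data in~\cite{LMD}. The new step is to apply the deformation to differences of the network, which controls its slopes without any information on the boundary.

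Section~\ref{sec:setup} sets up the game, and Section~\ref{sec:cert} defines certificates and characteristics. Section~\ref{sec:main} states the error bounds, and Section~\ref{sec:cases} examines their limits in two case studies. The proofs of the theorems are in the appendix.

\section{Problem Setup}\label{sec:setup}
Consider the system
\begin{equation*}
\dot x=f(t,x,u,d),\qquad t\in[t_0,T],\quad x\in\R^m,
\end{equation*}
with $T>t_0$ and inputs in compact sets $\mathcal U$ and $\mathcal D$. The function $f$ is uniformly continuous, bounded by $C_1$, and $C_2$-Lipschitz in $x$. The target is $\{g\le0\}$, where $g$ is Lipschitz. The control $u$ maximizes and the disturbance $d$ minimizes, which gives
\begin{equation*}
\mathcal H(t,x,p)=\max_{u\in\mathcal U}\min_{d\in\mathcal D}f(t,x,u,d)\cdot p.
\end{equation*}
We take $H=\mathcal H$ for the backward reachable set (BRS) and $H=\min\{0,\mathcal H\}$ for the backward reachable tube (BRT). In both cases $H$ is positively homogeneous and $C_1$-Lipschitz in $p$, and
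\begin{equation}\label{eq:Hx}
|H(t,x,p)-H(t,y,p)|\le C_2|p||x-y|.
\end{equation}

Throughout, $V$ is the viscosity solution of
\begin{equation}\label{eq:hj}
D_tV+H(t,x,D_xV)=0,\qquad V(T,x)=g(x),
\end{equation}
on $[t_0,T]\times\R^m$. It is Lipschitz~\cite{ES}, and we call $\{V\le0\}$ the reachable set. Its relation to the BRS, and for time-invariant dynamics to the BRT, is treated in~\cite{MBT,Hirsch}. With $\operatorname{Lip}_xV$ the Lipschitz constant in $x$, we put
\begin{equation*}
L=1+\operatorname{Lip}_xV,\qquad M=1+C_1+C_2L.
\end{equation*}

We use the viscosity property in the following form. If $\varphi$ is $C^1$ and $\pm(\varphi-V)$ has a local maximum at $(t,x)$ with $t<T$, then
\begin{equation}\label{eq:visc}
\pm\big(D_t\varphi+H(t,x,D_x\varphi)\big)\le0
\end{equation}
at that point. It is enough that the maximum is taken over times $t'\ge t$~\cite[Sec.~10.2]{Evans}.

\section{Residual Certificates on a Bounded Domain}\label{sec:cert}
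Let $\X\subset\R^m$ be compact and $Q=[t_0,T]\times\X$. A \emph{certificate} is a function $W\in C^1([t_0,T]\times\R^m)$, for instance a network with sine activations, such that
\begin{align}
|W(T,x)-g(x)|&\le\epsilon_1\quad\text{on }\X,\label{eq:term}\\
|D_tW+H(t,x,D_xW)|&\le\epsilon_2\quad\text{on }Q.\label{eq:res}
\end{align}
These are the conditions that the SMT query of~\cite{CARe} establishes. We write $\epsilon(t)=\epsilon_1+\epsilon_2(T-t)$ and call $\epsilon=\epsilon(t_0)$ the \emph{tolerance}. The question is at which points
\begin{equation}\label{eq:bound}
|W(t,x)-V(t,x)|\le\epsilon(t).
\end{equation}

To answer it, we need the velocities of optimal play at points where $V$ and $H$ have kinks. For $z=(t,x)$ and $\rho>0$, define
\begin{align*}
P_\rho(z)&=\overline{\operatorname{co}}\,\{D_xV(z'):|z'-z|<\rho\},\\
B_\rho(z)&=\overline{\operatorname{co}}\,\{D_pH(z',p):|z'-z|<\rho,\\
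&\hspace{2.8cm}\dist(p,P_\rho(z))<\rho\},
\end{align*}
using the points where these partial gradients exist. Both sets are nonempty, compact and convex, and $|b|\le C_1$ for $b\in B_\rho(z)$. Moreover,
\begin{equation}\label{eq:nest}
B_{\rho'}(z')\subset B_\rho(z)\quad\text{if }|z'-z|+\rho'\le\rho.
\end{equation}
A Lipschitz curve $\xi:[t_0,T]\to\R^m$ is a \emph{$\rho$-characteristic} if
\begin{equation*}
\dist\big(\dot\xi(t),B_\rho(t,\xi(t))\big)\le\rho\quad\text{for a.e. }t.
\end{equation*}
It is a \emph{generalized characteristic} if $\dot\xi(t)\in B_\rho(t,\xi(t))$ for all $\rho>0$ and a.e.\ $t$. Where $V$ and $H$ are continuously differentiable, the latter condition reads $\dot\xi=D_pH(t,\xi,D_xV)$, which is the optimal closed loop. On switching surfaces and at kinks of $V$, it also admits convex combinations of velocities.

\section{Error Bounds Without Boundary Conditions}\label{sec:main}
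Results stated at time $t_0$ apply at any later time, by restricting the time interval.

\subsection{Following the Characteristics}
\begin{thm}\label{thm:main}
Let $0<\rho\le\min\{1,T-t_0\}$. Suppose that, for every $\rho$-characteristic with $\xi(t_0)=x_0$ and every $t$, the closed ball of radius $\rho$ about $\xi(t)$ lies in $\X$. Then every certificate with
\begin{equation}\label{eq:thr}
\epsilon<\frac{\rho^3}{512M}
\end{equation}
satisfies \eqref{eq:bound} at $(t_0,x_0)$.
\end{thm}

\begin{corollary}\label{cor:main}
If every generalized characteristic with $\xi(t_0)=x_0$ stays in $\intr\X$, then there is $\epsilon_0>0$ such that every certificate with $\epsilon\le\epsilon_0$ satisfies \eqref{eq:bound} at $(t_0,x_0)$.
\end{corollary}

The threshold \eqref{eq:thr} involves no bound on the gradient or the curvature of $W$, so it is uniform over all $C^1$ architectures. Any outer estimate of $B_\rho$, obtained for example from sign information on $D_xV$, can be used to check the hypothesis.

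The difficulty in the proof is that $D_xW$ may be far from $D_xV$, so that errors may travel at the full speed $C_1$. We therefore study the difference $W(t,x+h)-W(t,x)$, which vanishes at $h=0$. A suitable superlevel set of this difference has a part that contains $h=0$, and the two-sided residual bound keeps that part from merging with anything that enters from the boundary. On this part, $W$ can be compared with $V$ using only slopes near $P_\rho$.

\subsection{Containing the Reachable Set}
Theorem~\ref{thm:main} does not assert that a certificate of small tolerance exists. The next result places no restriction on the tolerance.

\begin{thm}\label{thm:level}
Suppose that $\{V\le c\}\subset[t_0,T]\times\intr\X$ for some $c\in\R$. Then every certificate satisfies:
\begin{enumerate}
\item[(a)] $W\le V+\epsilon(t)$ wherever $V<c$;
\item[(b)] $V\le W+\epsilon(t)$ on each connected component of
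\begin{equation*}
\{(t,x)\in[t_0,T]\times\intr\X:\ W+\epsilon(t)<c\}
\end{equation*}
that meets $t=T$;
\item[(c)] the bound \eqref{eq:bound} wherever $V<c-2\epsilon$.
\end{enumerate}
\end{thm}

Suppose that the hypothesis holds for some $c>0$. By (a), the over-approximation $\{W\le\epsilon(t)\}$ of~\cite{CARe} contains the reachable set. By (b) with $c=0$, the under-approximation $\{W<-\epsilon(t)\}$ is sound once we discard its space-time components that do not meet the terminal time. The proof of (c) shows that the remaining components still contain $\{V<-2\epsilon\}$. No value of $W$ on $\partial\X$ needs to be checked.

\subsection{A Single Player}
Now let $\mathcal U$ be a single point. Let $F(t,x)$ be the convex hull of $f(t,x,\mathcal U,\mathcal D)$, with the velocity $0$ included in the BRT case. By a \emph{trajectory} we mean a solution of $\dot\xi\in F(t,\xi)$ with $\xi(t_0)=x_0$. The trajectories form a compact set, and $V(t_0,x_0)$ is the minimum of $g(\xi(T))$ over it.

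\begin{thm}\label{thm:one}
Let $W$ be a certificate of tolerance $\epsilon$ for a single minimizing player. If every trajectory with
\begin{equation*}
g(\xi(T))\le V(t_0,x_0)+2\epsilon
\end{equation*}
stays in $\intr\X$, then \eqref{eq:bound} holds at $(t_0,x_0)$.
\end{thm}

\section{Case Studies}\label{sec:cases}
Both studies concern the BRS. We take $\X=[-1,1]^2$ and write $\tau=T-t$ and $\tau_0=T-t_0$.

\subsection{A Nonsmooth Two-Player Game}
Let $\dot x=(u,d)$ with $|u|,|d|\le1$, and let $g=|x_2|-|x_1|$. Then $H=|p_1|-|p_2|$ and
\begin{equation*}
V=(|x_2|-\tau)^+-(|x_1|-\tau)^+.
\end{equation*}
Neither function is differentiable, convex or concave. Certificates of every positive tolerance nevertheless exist. With $\chi(s)=\sqrt{(s^+)^2+\delta^2}-\delta$, the function
\begin{equation*}
W_\delta=\chi(|x_2|-\tau)-\chi(|x_1|-\tau)
\end{equation*}
is $C^1$, has zero residual, and has terminal error at most $\delta$.

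A generalized characteristic satisfies $|\dot\xi_i|\le1$, and $\frac{d}{dt}|\xi_i|=-1$ whenever $|\xi_i|>\tau$. Starting from $x$, it therefore obeys $|\xi_i|\le\max\{|x_i|,(|x_i|+\tau_0)/2\}$. Corollary~\ref{cor:main} applies whenever
\begin{equation}\label{eq:region}
\max_i|x_i|<\min\{1,\,2-\tau_0\}.
\end{equation}
The cone of dependence covers only $\max_i|x_i|\le1-\tau_0$. For $\tau_0=1$ this is a single point, whereas \eqref{eq:region} is the whole open box.

The region \eqref{eq:region} is exact up to its boundary. On $Q$, the numbers $\chi'(|x_2|-\tau)$ and $\chi'(x_2+\tau-2)$ are never both nonzero. Hence
\begin{equation*}
W_\delta-\lambda\chi(x_2+\tau-2),\qquad\lambda>0,
\end{equation*}
also has zero residual on $Q$ and the same terminal values on $\X$. Its error at any point with $x_2>2-\tau_0$ grows without bound in $\lambda$. The other three sides follow by symmetry.

Now take $\tau_0=1$ and $x_0=(0,1/2)$, where \eqref{eq:region} holds and $V=0$. Two variations show what Theorem~\ref{thm:main} depends on.

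\emph{Smoothness of $W$.} The value function for $\tilde g=g-\lambda(x_2-1)^+$ solves the PDE in the viscosity sense and has the correct terminal values on $\X$. At $(t_0,x_0)$, it is at most $(3-\lambda)/2$. Since $g=\tilde g$ on $\X$, this also shows that no test confined to $Q$ can replace the hypothesis on the true characteristics.

\emph{Both sides of the residual.} Let $\phi\in C^1(\R)$ approximate $|\cdot|$ on $[-1,1]$, with $\phi(3/2)=-\lambda$. The function $\phi(x_2+\tau)-\chi(|x_1|-\tau)$ has small terminal error on $\X$ and residual $-\phi'-|\phi'|\le0$. On the whole space, these properties would make it an approximate upper bound for $V$. Yet it equals $-\lambda$ at $(t_0,x_0)$.

\subsection{The Double Integrator}
Reversing time and the sign of the velocity turns the example of~\cite{CARe} into
\begin{equation*}
\dot x_1=x_2,\qquad\dot x_2=d,\qquad g(x)=|x|^2-1/2.
\end{equation*}
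We take $|d|\le1$. Truncating the data far from $\X$ gives the global bounds of Section~\ref{sec:setup} and changes nothing below. For $\lambda>0$, define
\begin{equation*}
W_\lambda(t,x)=\min_{d(\cdot)}\Big\{g(\xi(T))+\lambda\!\int_t^T\!\dist(\xi(s),\X)^2\,ds\Big\},
\end{equation*}
where $\xi(t)=x$. This function is convex in $x$. It is also a minimum of functions whose gradients in $x$ are uniformly Lipschitz, so it is differentiable in $x$. By convexity, $D_xW_\lambda$ is jointly continuous~\cite[Thm.~25.7]{Rock}. Since $W_\lambda$ is locally Lipschitz and
\begin{equation*}
D_tW_\lambda+H(t,x,D_xW_\lambda)+\lambda\dist(x,\X)^2=0
\end{equation*}
almost everywhere, it is $C^1$. Thus $W_\lambda$ is a certificate with $\epsilon=0$.

If no optimal trajectory from $x_0$ stays in $\X$, then $W_\lambda(t_0,x_0)>V(t_0,x_0)$, and \eqref{eq:bound} fails. If all of them stay in $\intr\X$, compactness and Theorem~\ref{thm:one} give \eqref{eq:bound} for every small tolerance. This settles every state with a unique optimal trajectory, unless that trajectory touches $\partial\X$ without leaving $\X$.

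The failure can affect the set itself. Let $\tau_0=3$ and $x_0=(3/4,3/4)$. The origin can be reached in time $3/4+2\sqrt{33/32}<3$, so $V(t_0,x_0)=-1/2$. Every trajectory attains $x_1\ge33/32$, so $W_\lambda(t_0,x_0)\to\infty$ as $\lambda\to\infty$. For large $\lambda$, the certified over-approximation therefore omits a reachable state. Sine networks approximate $W_\lambda$ in $C^1(Q)$~\cite{Hornik}, so they can do the same at arbitrarily small tolerance. The box, input bound and horizon here are our own choices, and we make no claim about the network trained in~\cite{CARe}.

\section{Conclusions}
A residual certificate on a bounded domain is not valid throughout that domain, but its region of validity can be much larger than the cone of dependence suggests. For $C^1$ networks and games with Lipschitz data, it includes the states whose generalized characteristics stay in the interior, once the tolerance is small. At any tolerance, it includes the enclosed sublevel sets up to a margin of $2\epsilon$. These conditions concern the true game and must be supplied alongside the SMT query. We do not know whether the exponent in \eqref{eq:thr} is optimal, nor do we claim that the characteristic condition is necessary for every game.

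\appendix
\subsection{A Trapping Lemma}
\begin{lemma}\label{lem:trap}
Let $J=[\bar t,t_1]$, and let $w,\Gamma\in C^1(J\times\R^k)$ be functions of $(t,y)$ such that $\Lambda=\{\Gamma\le0\}$ is compact. Assume:
\begin{enumerate}
\item[(i)] at each point of $\Lambda$ and for each $\mu\in[0,1]$, if $D_y(w-\mu\Gamma)=0$, then $D_t(w-\mu\Gamma)>0$;
\item[(ii)] $w<0$ on $\Lambda\cap\{t=t_1\}$.
\end{enumerate}
Put $E=\Lambda\cap\{w\ge\Gamma\}$. Then there is a compact set $S\subset E$ that is open in $E$, contains $E\cap\{t=t_1\}$, and on which $\Gamma\le w<0$.
\end{lemma}
\begin{proof}
At each point of $\Lambda$, some $v\in\R^k$ makes the derivatives of both $w$ and $w-\Gamma$ in the direction $(1,v)$ positive. Otherwise these pairs of derivatives form an affine subspace of $\R^2$ that misses the open positive quadrant. Separation then gives $\mu\in[0,1]$ with
\begin{equation*}
D_t(w-\mu\Gamma)+v\cdot D_y(w-\mu\Gamma)\le0\quad\text{for all }v,
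\end{equation*}
which contradicts (i). A partition of unity now gives a smooth, compactly supported field $v(t,y)$ along whose integral curves both $w$ and $w-\Gamma$ increase while in $\Lambda$.

Let $S$ consist of the points of $E$ whose integral curve stays in $\Lambda$ until time $t_1$. This set is compact and contains $E\cap\{t=t_1\}$. Along the curve from a point of $S$, we have $w\ge\Gamma$ because this holds at the start, and $w<0$ because this holds at the end. The whole curve thus lies in the open set $\{\Gamma<0\}$. So do the curves from nearby points, and hence $S$ is open in $E$.
\end{proof}

\subsection{One Step of Propagation}
\begin{lemma}\label{lem:step}
Let $0<\rho\le1$, $0<s\le\rho/(8M)$, $\bar z=(\bar t,\bar x)$ and $t_1=\bar t+s\le T$. Suppose that the closed ball of radius $\rho$ about $\bar x$ lies in $\X$, and let $W$ be a certificate with $32\epsilon<\rho^2s$. If \eqref{eq:bound} holds at every $(t_1,y)$ with
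\begin{equation*}
\dist\big(y,\bar x+sB_{\rho/2}(\bar z)\big)\le\rho s,
\end{equation*}
then it holds at $\bar z$.
\end{lemma}
\begin{proof}
Write $P=P_{\rho/2}(\bar z)$, $B=B_{\rho/2}(\bar z)$, $J=[\bar t,t_1]$, and
\begin{equation*}
\kappa=\rho/8,\quad r=\rho s,\quad a(t)=(1+C_2L)(t_1-t).
\end{equation*}
Then $0\le a\le\kappa$ on $J$ and $4\epsilon<\kappa r$. Define the convex Lipschitz functions
\begin{align*}
\sigma_0(h)&=\max_{p\in P}p\cdot h,\\
\psi_0(t,x)&=\max_{|e|\le1}\Big\{e\cdot(x-\bar x)-(t-\bar t)\max_{b\in B}b\cdot e\Big\}.
\end{align*}
For $t\ge\bar t$, we have $\psi_0(t,x)=\dist(x,\bar x+(t-\bar t)B)$. The set $\mathcal N=\{t\in J,\ \psi_0\le r\}$ lies within $(C_1+2)s<\rho/2$ of $\bar z$. In particular $\mathcal N\subset Q$, and by hypothesis \eqref{eq:bound} holds on $\mathcal N\cap\{t=t_1\}$.

We record two consequences of the mean value theorem for Lipschitz functions. First, when both points are within distance less than $\rho/2$ of $\bar z$,
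\begin{equation}\label{eq:Vlip}
\pm\big(V(t,x+h)-V(t,x)\big)\le\sigma_0(\pm h).
\end{equation}
Hence any $C^1$ function that touches $V$ from above or below at a point of $\mathcal N$ has its spatial gradient in $P$. Second, let $(t,x)\in\mathcal N$, and let $p,q$ be within $3\kappa<\rho/2$ of $P$. By \eqref{eq:Hx} and $|p|\le L$, there is $b\in B$ with
\begin{equation}\label{eq:Hmv}
|H(t,x+h,p)-H(t,x,q)-b\cdot(p-q)|\le C_2L|h|.
\end{equation}

For small $\delta>0$, mollification with even kernels gives smooth convex functions $\sigma$ and $\psi$ such that
\begin{gather*}
0\le\sigma-\sigma_0\le\delta,\qquad0\le\psi-\psi_0\le\delta,\\
D\sigma\in P,\qquad|D_x\psi|\le1.
\end{gather*}
Since $\psi_0$ is nonincreasing in each direction $(1,b)$ with $b\in B$, we also have
\begin{equation}\label{eq:psi}
D_t\psi+b\cdot D_x\psi\le0\quad\text{for all }b\in B.
\end{equation}
Let $n(h)=\sqrt{|h|^2+\delta^2}$, and fix one choice of the sign $\pm$.

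\medskip\noindent\textbf{Part I: Trapping the differences of $W$.}
We apply Lemma~\ref{lem:trap} with $y=(x,h)$ and
\begin{align*}
\Gamma&=\kappa\big(\psi(t,x)+n(h)-r\big),\\
w&=\pm\big(W(t,x+h)-W(t,x)\big)-\sigma(\pm h)\\
&\qquad-a(t)n(h)-2\epsilon(t)-\delta.
\end{align*}
The set $\Lambda$ is compact, and on it both $(t,x)$ and $(t,x+h)$ lie in $\mathcal N$. At $t=t_1$, the hypothesis and \eqref{eq:Vlip} give $w\le-\delta$, which is (ii).

For (i), suppose that $D_y(w-\mu\Gamma)=0$ at a point of $\Lambda$. Put $p=D_xW(t,x+h)$ and $q=D_xW(t,x)$. The derivatives in $h$ and in $x$ give
\begin{align*}
p&=D\sigma(\pm h)\pm(a+\mu\kappa)Dn(h),\\
\pm(p-q)&=\mu\kappa D_x\psi.
\end{align*}
Thus $p$ and $q$ are within $3\kappa$ of $P$. We use \eqref{eq:res} from below at one of the two points and from above at the other. Together with \eqref{eq:Hmv} and \eqref{eq:psi}, this gives
\begin{align*}
D_t(w-\mu\Gamma)&\ge\mp\big(H(t,x+h,p)-H(t,x,q)\big)\\
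&\qquad+(1+C_2L)n-\mu\kappa D_t\psi\\
&\ge n-\mu\kappa(D_t\psi+b\cdot D_x\psi)>0.
\end{align*}
Let $S$ be the set provided by Lemma~\ref{lem:trap}. Consider
\begin{equation*}
Z=\{(t,x,0):\ t\in J,\ \psi(t,x)\le r/2\}.
\end{equation*}
For small $\delta$, this convex set lies in $\Lambda$, contains $(\bar t,\bar x,0)$, and meets $t=t_1$. On it,
\begin{equation}\label{eq:anchor}
w-\Gamma\ge\kappa r/2-2\epsilon-4\delta>0.
\end{equation}
So $Z\subset E$. Since $S$ is open and closed in $E$ and meets the connected set $Z$, we conclude that $Z\subset S$.

\medskip\noindent\textbf{Part II: Comparison with $V$.}
Let $\Psi=\delta/(r/2-\psi)$, which also satisfies \eqref{eq:psi} where $\psi<r/2$. On $S\cap\{\psi<r/2\}$, define
\begin{align*}
\Phi&=\pm\big(W(t,x+h)-V(t,x)\big)-\sigma(\pm h)\\
&\qquad-(a(t)+\kappa)n(h)-\epsilon(t)-\Psi(t,x).
\end{align*}
Since $S$ is compact and $\Psi\to\infty$ as $\psi\to r/2$, the function $\Phi$ has a maximizer $(t,x,h)$.

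The difference $\Phi-(w-\Gamma)$ does not depend on $h$, and $(t,x,0)\in Z\subset S$ is a competitor. By \eqref{eq:anchor}, it follows that $w>\Gamma$ at the maximizer. There we also have $\Gamma<0$, and $S$ is open in $E$. The maximizer is therefore a local maximum of $\Phi$ in $J\times\R^{2m}$, with no constraint.

Suppose that $t<t_1$. Differentiating in $h$ shows that $p=D_xW(t,x+h)$ is within $2\kappa$ of $P$. With $h$ fixed, $\pm(\varphi-V)$ has a local maximum at $(t,x)$ for
\begin{equation*}
\varphi=W(t,x+h)\mp\big(a(t)n(h)+\epsilon(t)+\Psi(t,x)\big).
\end{equation*}
Hence $q=D_x\varphi$ lies in $P$, and $\pm(p-q)=D_x\Psi$. From \eqref{eq:visc}, \eqref{eq:res} and \eqref{eq:Hmv}, we obtain
\begin{align*}
0&\ge\pm\big(D_t\varphi+H(t,x,q)\big)\\
&\ge\mp\big(H(t,x+h,p)-H(t,x,q)\big)\\
&\qquad+(1+C_2L)n-D_t\Psi\\
&\ge n-(D_t\Psi+b\cdot D_x\Psi)>0,
\end{align*}
a contradiction.

So $t=t_1$, where the hypothesis and \eqref{eq:Vlip} give $\Phi\le0$. In particular $\Phi(\bar t,\bar x,0)\le0$. Letting $\delta\to0$ yields $\pm(W-V)(\bar z)\le\epsilon(\bar t)$, and the sign was arbitrary.
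\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}
\begin{proof}
\textbf{Part I: The theorem.}
Divide $[t_0,T]$ into $N=\lceil8M(T-t_0)/\rho\rceil$ steps of equal length $s$. Then
\begin{equation*}
\rho/(16M)\le s\le\rho/(8M),
\end{equation*}
so \eqref{eq:thr} gives $32\epsilon<\rho^2s$. Consider polygons with vertices $z_j=(t_0+js,x_j)$ that start at $(t_0,x_0)$ and satisfy
\begin{equation}\label{eq:poly}
\dist\big(x_{j+1},x_j+sB_{\rho/2}(z_j)\big)\le\rho s.
\end{equation}
Each edge stays within $(C_1+2)s<\rho/2$ of its first vertex. By \eqref{eq:nest}, every such polygon, continued to time $T$ under the same rule, is a $\rho$-characteristic. The ball of radius $\rho$ about each $x_j$ therefore lies in $\X$.

Suppose that \eqref{eq:bound} fails at $z_0$. Whenever it fails at $z_j$ with $j<N$, Lemma~\ref{lem:step} provides a point $z_{j+1}$ satisfying \eqref{eq:poly} at which it also fails. It then fails at $z_N\in\{T\}\times\X$, which contradicts \eqref{eq:term}.

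\medskip\noindent\textbf{Part II: The corollary.}
It suffices to show that the hypothesis of Theorem~\ref{thm:main} holds for some $\rho$. If not, there are $\rho_k\to0$ and $\rho_k$-characteristics $\xi_k$ from $x_0$ that come within $\rho_k$ of the complement of $\X$. Along a subsequence, $\xi_k\to\xi$ uniformly and $\dot\xi_k\to\dot\xi$ weakly in $L^2$. The limit does not stay in $\intr\X$.

Fix $\rho>0$. By \eqref{eq:nest}, for large $k$ the vector $\dot\xi_k(t)$ is almost everywhere within $\rho_k$ of the closed convex set $B_\rho(t,\xi(t))$. Mazur's lemma gives $\dot\xi(t)\in B_\rho(t,\xi(t))$ almost everywhere. Taking a sequence $\rho\to0$ shows that $\xi$ is a generalized characteristic, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:level}}
\begin{proof}
Since $H$ is positively homogeneous in $p$, the function $\eta(V)$ solves the PDE in \eqref{eq:hj} for every smooth $\eta$ with $\eta'>0$. By stability, so does $\min\{V,c\}$; see also~\cite{CGG}.

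\medskip\noindent\textbf{Part I: Statement (a).}
Let $\eta(v)=v+\delta/(c-v)$ and $\varphi=W-\epsilon(t)-\delta(T-t)$, with $\delta>0$. The set $\{V<c\}$ has compact closure in $Q$, so $\varphi-\eta(V)$ attains its maximum on this set. On $Q$, we have $D_t\varphi+H(t,x,D_x\varphi)\ge\delta$. Thus \eqref{eq:visc}, applied to $\eta(V)$, excludes a maximum at $t<T$. At $t=T$, the function is nonpositive by \eqref{eq:term}. Letting $\delta\to0$ proves (a).

\medskip\noindent\textbf{Part II: Statement (b).}
Join a given point of the component to $t=T$ by a path $\gamma$ within the component. For small $\delta>0$, the function
\begin{equation*}
U=W+\epsilon(t)+\delta(1+T-t)
\end{equation*}
is less than $c$ on $\gamma$. It satisfies $U(T,\cdot)>g$ on $\X$, and
\begin{equation}\label{eq:U}
D_tU+H(t,x,D_xU)\le-\delta\quad\text{on }Q.
\end{equation}
As $H(t,x,0)=0$, we have $D_tU<0$ wherever $D_xU=0$ in $Q$. A partition of unity therefore gives a smooth, compactly supported field along whose integral curves $U$ decreases while in $Q$. Let $E=Q\cap\{U\le c\}$, and let $S$ be the compact set of points of $E$ whose curve stays in $Q$ until time $T$. A curve that starts in $S$ stays in $S$.

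We claim that $V<U$ on $S$. Otherwise, choose $z^*\in S$ with $V\ge U$ whose time $t^*$ is largest. Then $t^*<T$, and $V<U$ at all later points of its curve. By continuity, $V(z^*)=U(z^*)\le c$. The whole curve lies in $\{V\le c\}\subset[t_0,T]\times\intr\X$, so the curves from nearby points stay in $Q$.

A nearby point with $t>t^*$ thus either has $U>c$ or belongs to $S$. In both cases $\min\{V,c\}<U$ there. Hence $\min\{V,c\}-U$ has a local maximum at $z^*$ over times $t\ge t^*$. By \eqref{eq:visc}, the left side of \eqref{eq:U} is nonnegative at $z^*$. This contradiction proves the claim.

By the claim, all curves from $S$ lie in $[t_0,T]\times\intr\X$, so $S$ is open as well as closed in $E$. It contains the terminal point of $\gamma$, and therefore all of $\gamma$. Letting $\delta\to0$ proves (b).

\medskip\noindent\textbf{Part III: Statement (c).}
Let $\mathcal C$ be a connected component of $\{V<c-2\epsilon\}$. If $\mathcal C$ missed $t=T$, then for small $\delta>0$ the function $V+\delta(T-t)$ would have a local minimum in $\mathcal C$. By \eqref{eq:visc}, this would give $\delta\le0$. So $\mathcal C$ meets $t=T$. By (a), we have $W+\epsilon(t)\le V+2\epsilon<c$ on $\mathcal C$. Thus $\mathcal C$ lies in one of the components in (b), and both inequalities hold on it.
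\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\begin{proof}
Let $\xi$ be an optimal trajectory, and put $V_0=V(t_0,x_0)$. This trajectory stays in $\X$, and $\frac{d}{dt}W(t,\xi(t))\ge-\epsilon_2$ almost everywhere by \eqref{eq:res}. Hence
\begin{equation}\label{eq:easy}
W(s,\xi(s))\le V_0+\epsilon(s)\quad\text{for }s\in[t_0,T].
\end{equation}
For $s=t_0$, this is one half of \eqref{eq:bound}.

By compactness, for all small $\delta>0$, every trajectory with cost at most $V_0+2\epsilon+\delta(T-t_0)$ stays in $\intr\X$. A finite partition of unity, applied to constant inputs and in the BRT case to the zero velocity, gives a continuous field $v(t,x)\in F(t,x)$. It is Lipschitz in $x$ and satisfies
\begin{equation*}
v\cdot D_xW\le H(t,x,D_xW)+\delta\quad\text{on }Q.
\end{equation*}
Let $\xi_s$ follow $\xi$ until time $s$ and then follow $v$. This trajectory depends continuously on $s$. The set $I$ of those $s\in[t_0,T]$ for which $\xi_s$ stays in $\X$ is closed and contains $T$. For $s\in I$, \eqref{eq:term} and \eqref{eq:res} give
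\begin{equation}\label{eq:hard}
g(\xi_s(T))\le W(s,\xi(s))+\epsilon(s)+\delta(T-s).
\end{equation}
By \eqref{eq:easy}, the right side is at most $V_0+2\epsilon+\delta(T-t_0)$. So $\xi_s$ stays in $\intr\X$, which shows that $I$ is also open. Hence $t_0\in I$, and \eqref{eq:hard} yields
\begin{equation*}
V_0\le W(t_0,x_0)+\epsilon+\delta(T-t_0).
\end{equation*}
Letting $\delta\to0$ completes the proof.
\end{proof}

\end{document}
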